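# Sharp Smoothness Bounds for Average-Reward Markov Potential Games under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Zhou, Kumar and Tian (2024) analyze average-reward Markov potential games through $\kappa_0$, the largest inverse spectral gap of a policy. Their smoothness constant grows like $S^{3/2}\kappa_0^2$, whereas discounted smoothness constants do not involve the number of states $S$. We determine how much of this dependence is real. Under the direct parameterization, the optimal constant for $N$ agents with $A$ actions each is $\Theta(NSA\kappa_0^2)$. Under the softmax parameterization, the optimal constant for each agent is $\Theta(\sqrt{\kappa_0})$. It does not depend on $S$ or $A$, although mixing times and differential values can be of order $S\kappa_0$. As a special case, the optimal softmax smoothness constant of a discounted value function is $\Theta((1-\gamma)^{-3/2})$. We deduce improved time complexities for independent policy gradient, proximal-Q and natural policy gradient (NPG).

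## 1 INTRODUCTION

The smoothness of the objective sets the learning rate of a policy gradient method, and with it the time complexity. Under discounting, smoothness is controlled by the horizon $1/(1-\gamma)$. The average reward has no built-in horizon, so some property of the dynamics must take its place.

Cheng et al. (2024) propose the spectral quantity $\kappa_0=\max_\pi(1-|\lambda_2(P_\pi)|)^{-1}$. They observe that their smoothness constant carries a power of $S$ that is absent under discounting, and they attribute it to a change of norms. We ask: *how smooth must the average reward be when only $\kappa_0$ is known?*

There is reason to expect a poor answer. A nonreversible chain can have $\lambda_2=0$ and still need order $S$ steps to mix (Jerison, 2013). Any bound that passes through the mixing time therefore loses a power of $S$.

However, $\kappa_0$ constrains a continuum of chains, one for each randomized policy. It says that a certain polynomial has no zeros in a disc, for every policy. We use complex analysis to turn this property into derivative bounds, without estimating a mixing time.

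### 1.1 Contributions

- Under the direct parameterization, the potential is $O(S\kappa_0^2\sum_iA_i)$-smooth (Theorem 1). This is optimal in all parameters simultaneously (Proposition 1).
- Under the softmax parameterization, the average reward is $21\sqrt{\kappa_0}$-smooth in each agent's parameters (Theorem 2). This is also optimal up to a constant (Proposition 2), and it determines the discounted constant (Corollary 1).
- In the norm adapted to NPG, the potential is $O(\sqrt N\kappa_0\log(3N\kappa_0))$-smooth (Theorem 3).
- These bounds improve all three oracle-based time complexities of Cheng et al. (Theorem 4).

**Comparison with Previous Works.** The middle column gives the best earlier bounds known to us.

| Quantity | Earlier bound | This paper |
|---|---|---|
| Smoothness of the potential, direct | $O(NS^{3/2}A\kappa_0^2)$ (Cheng et al., 2024) | $\Theta(NSA\kappa_0^2)$ |
| Smoothness of the average reward, softmax | polynomial in $S$ and $\kappa_0$ | $\Theta(\sqrt{\kappa_0})$ |
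| Smoothness of the discounted value, softmax | $O((1-\gamma)^{-2})$ (Yuan et al., 2022) | $\Theta((1-\gamma)^{-3/2})$ |

The published proof of the first entry uses an inequality that fails for general chains (Appendix B.4). Theorem 1 restores that statement, up to a constant, and strengthens it.

### 1.2 Related Works

**Markov Potential Games.** Independent gradient methods for discounted games were analyzed by Leonardos et al. (2022), Ding et al. (2022) and Zhang et al. (2022). Alatur et al. (2024) obtained a $\sqrt N$ dependence for discounted NPG. Our Section 5 uses the potential-ascent argument of this literature with new smoothness constants.

**Smoothness and Spectral Gaps.** Agarwal et al. (2021) and Mei et al. (2020) proved the softmax constant $8(1-\gamma)^{-3}$, which Yuan et al. (2022) improved. Kumar et al. (2024) proved smoothness of the average reward in terms of ergodicity constants. Perturbation bounds can also be stated through Kemeny's constant, which is at most $1+(S-1)\kappa_0$ (Zhang and Ross, 2021). Jerison (2013) and Mehta and Schulman (2020) show that polynomial losses in $S$ are unavoidable when mixing or expansion is inferred from eigenvalues.

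**Zero-Free Polynomials.** Alimohammadi et al. (2021) and Chen et al. (2021) bound correlations in spin systems by applying the Schwarz lemma in a zero-free region. Lemma 4 follows their argument. Our main new step is Lemma 3, which obtains such a region from the spectral gaps of real policies.

## 2 PRELIMINARIES

We recall the model of Cheng et al. (2024) and then write the average reward as an expectation over deterministic policies.

### 2.1 Average Reward Markov Potential Games

There are $N$ agents, $S\ge2$ states and a transition kernel $P(\cdot|s,\mathbf a)$. Agent $i$ has $A_i$ actions and rewards in $[0,1]$.

We call a pair $x=(i,s)$ a *site*. A joint policy $\pi\in\Pi$ assigns a distribution $\pi_x=\pi_i(\cdot|s)$ to every site, and agents randomize independently. We write $P_\pi$ for the state transition matrix and $\pi^{x\to a}$ for the policy that plays $a$ at site $x$ and agrees with $\pi$ elsewhere.

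**Assumption 1.** $P_\pi$ is irreducible and aperiodic for every $\pi\in\Pi$.

Let $\nu^\pi$ be the stationary distribution and $\rho_i^\pi$ the long-run average reward of agent $i$. Order the eigenvalues of $P_\pi$ by decreasing modulus, with $\lambda_1=1$, and set
$$\kappa_0=\max_{\pi\in\Pi}\frac1{1-|\lambda_2(P_\pi)|},\qquad \delta=\frac1{\kappa_0}\in(0,1].$$

A *potential* is a function $\Phi$ on $\Pi$ such that $\Phi(\pi)-\rho_i^\pi$ does not depend on $\pi_i$, for every $i$. Only statements involving $\Phi$ assume that one exists.

A function $f$ is *$L$-smooth* if $|\partial_u^2f|\le L\|u\|_2^2$ at every point and in every direction $u$. Under the direct parameterization, directions are tangent to $\Pi$, so $\sum_au_x(a)=0$. Under the softmax parameterization $\pi_x(a)\propto e^{\theta_x(a)}$, they are arbitrary.

### 2.2 A Distribution over Deterministic Policies

Define
$$G_\pi(z)=\frac{\det(I-zP_\pi)}{1-z}=\prod_{k=2}^S\bigl(1-z\lambda_k(P_\pi)\bigr).$$
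For a deterministic joint policy $\sigma=(\sigma_x)_x$, let $\pi(\sigma)=\prod_x\pi_x(\sigma_x)$ and
$$w_z(\sigma)=\pi(\sigma)\,G_\sigma(z)/G_\pi(z).$$

**Lemma 1 (Mixture representation).** *For every $\pi\in\Pi$, we have $G_\pi=\sum_\sigma\pi(\sigma)G_\sigma$. This polynomial has no zeros in $|z|\le e^\delta$ and is positive on $[0,1]$. Hence $w_z$ is a probability distribution for $z\in[0,1]$. Moreover,*
$$\rho_i^\pi=\sum_\sigma w_1(\sigma)\rho_i^\sigma .$$

Mixture representations of this kind are classical; see Ortner (2006) for related formulas. The proof is in Appendix A.

### 2.3 Performance Metric

For $x=(i,s)$, let $\overline A_x^\pi(a)$ be agent $i$'s differential advantage of action $a$ at $s$, averaged over the other agents' actions. It satisfies $\langle\pi_x,\overline A^\pi_x\rangle=0$. We use the following two identities (Cheng et al., 2024, Lemmas 1 and 2), in which $\pi'=(\pi_i',\pi_{-i})$ and $u$ is tangent to $\Pi$:
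$$\rho_i^{\pi'}-\rho_i^\pi=\sum_s\nu^{\pi'}(s)\langle\pi'_{(i,s)},\overline A^\pi_{(i,s)}\rangle,\qquad \partial_u\Phi(\pi)=\sum_{x=(i,s)}\nu^\pi(s)\langle u_x,\overline A_x^\pi\rangle.\tag{1}$$

As in that paper, let
$$1-\Gamma=\min_{\pi,s}\nu^\pi(s),\qquad D=\max_{\pi,\pi',s}\frac{\nu^\pi(s)}{\nu^{\pi'}(s)},\qquad C_\Phi=\max\Phi-\min\Phi.$$
The largest gain from a unilateral deviation at the iterate $\pi^t$ is $\text{Nash-gap}(t)$. We measure convergence by
$$\text{Nash-regret}^*(T)=\frac1T\sum_{t=1}^T\text{Nash-gap}(t)^2.$$
When this is at most $\epsilon^2$, some iterate is an $\epsilon$-Nash equilibrium.

## 3 DIRECT PARAMETERIZATION

Suppose $\pi$ and $\pi'$ differ at one site. Every convex combination of $G_\pi$ and $G_{\pi'}$ then belongs to a policy, so it has no zeros in $|z|\le e^\delta$. The ratio $G_{\pi'}/G_\pi$ therefore avoids the negative real axis, which forces it to vary slowly.

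**Lemma 2 (Sensitivity to a few sites).** *Fix $\pi\in\Pi$.*

*(a) If $\pi'\in\Pi$ differs from $\pi$ at one site, then $|G_{\pi'}(z)/G_\pi(z)|\le(3\kappa_0)^4$ for $|z|\le e^{\delta/2}$.*

*(b) There are numbers $B_s\le4e\kappa_0$ with $\sum_sB_s^2\le e^2(S+15)\kappa_0^2$ and the following property. If $\pi'\in\Pi$ agrees with $\pi$ outside $k$ sites whose states are $s_1,\dots,s_k$, then $G_{\pi'}(1)/G_\pi(1)\le B_{s_1}\cdots B_{s_k}$.*

For $k=1$, the ratio in (b) equals $\nu^\pi(s_1)/\nu^{\pi'}(s_1)$. An agent who changes its behavior at one state can thus change the frequency of that state by a factor of at most $4e\kappa_0$, however slowly the chain mixes.

**Theorem 1.** *Under the direct parameterization, $\rho_i^\pi$ is $23(S+15)\kappa_0^2A_i$-smooth in $\pi_i$. The potential is $L_\Phi$-smooth with*
$$L_\Phi=23(S+15)\,\kappa_0^2\sum_iA_i .$$

The remaining factor $S$ cannot be removed, even when $\kappa_0=1$.

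**Proposition 1.** *Let $\kappa\ge1$ and $N\ge1$, let $A$ be even, and let $S\ge64$ be divisible by $8$. There is a common-reward game with $N$ agents, $A$ actions each, $S$ states and $\kappa_0=\kappa$ whose potential is not $L$-smooth for any $L<2^{-13}NSA\kappa^2$. Its mixing times, and the span of the differential value function of some policy, are $\Omega(S\kappa)$.*

The proofs are in Appendix B.

## 4 SOFTMAX PARAMETERIZATION

For a real direction $u$, define
$$\pi_x^\zeta(a)=\frac{\pi_x(a)e^{\zeta u_x(a)}}{\sum_b\pi_x(b)e^{\zeta u_x(b)}},\qquad X_u(\sigma)=\sum_xu_x(\sigma_x).$$
Moving the softmax parameters by $\zeta u$ replaces $\pi$ with $\pi^\zeta$. It multiplies $w_z(\sigma)$ by $e^{\zeta X_u(\sigma)}$, up to normalization. By Lemma 1, the average reward is therefore the mean of a bounded function in an exponential family. Its curvature is controlled by the variance of $X_u$.

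To bound this variance, we first show that half of the spectral gap survives for complex $\zeta$.

**Lemma 3 (Complex policies).** *Let $\pi\in\Pi$, and suppose $\sum_i\|u_{(i,s)}\|_\infty^2\le1$ for every state $s$. Then $\pi^\zeta$ is well defined and $G_{\pi^\zeta}(z)\ne0$ whenever*
$$|\operatorname{Im}\zeta|\le\frac1{5\sqrt{\kappa_0}}\qquad\text{and}\qquad|z|\le e^{\delta/2}.$$

All states are perturbed at once, yet the width of the strip does not depend on $S$. Define the covariances
$$\Sigma_z(xa,yb)=w_z(\sigma_x=a,\sigma_y=b)-w_z(\sigma_x=a)\,w_z(\sigma_y=b).$$

**Lemma 4 (Total influence).** *Let $\mathcal I$ be a set of agents and $|z|\le e^{\delta/2}$. For every site $x$ and action $a$,*
$$\sum_{y\ne x}\sum_b|\Sigma_z(xa,yb)|\le40\sqrt{|\mathcal I|\kappa_0}\;|w_z(\sigma_x=a)|,$$
*where $y$ ranges over sites of agents in $\mathcal I$. For $z=1$, the constant $40$ can be replaced by $20$.*

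**Theorem 2.** *Under the softmax parameterization, each $\rho_i$ is $21\sqrt{\kappa_0}$-smooth in the parameters of any one agent, and $21\sqrt{N\kappa_0}$-smooth jointly. The potential is $21N^{3/4}\sqrt{\kappa_0}$-smooth.*

**Proposition 2.** *For every $\kappa\ge2$, there is a single-agent, two-action instance with $\kappa_0=\kappa$ whose average reward is not $L$-smooth in the softmax parameters for any $L<\sqrt\kappa/1000$.*

A discounted problem is an average-reward problem with restarts, which gives the following consequence.

**Corollary 1.** *In every finite $\gamma$-discounted MDP with rewards in $[0,1]$, the value $V^{\pi_\theta}(\mu)$ is $21(1-\gamma)^{-3/2}$-smooth in the softmax parameters, for every initial distribution $\mu$. For $\gamma\ge1/2$, no constant below $(1-\gamma)^{-3/2}/1000$ is valid for all such MDPs.*

The analysis of NPG needs a norm that gives little weight to unlikely actions. Let $\|u\|_\pi^2=\sum_x\operatorname{Var}_{a\sim\pi_x}u_x(a)$.

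**Theorem 3.** *Let $H=110\,\kappa_0\log(3N\kappa_0)$. Under the softmax parameterization,*
$$|\partial_u^2\rho_i|\le H\|u\|_\pi^2,\qquad|\partial_u^2\Phi|\le\sqrt N\,H\|u\|_\pi^2 .$$
*In the game of Proposition 1, the first bound fails if $H$ is replaced by any number below $\kappa_0/32$.*

The proofs are in Appendix C.

## 5 CONVERGENCE OF INDEPENDENT LEARNING

We consider the three oracle-based algorithms of Cheng et al. (2024), started at the uniform policy. Every site $x=(i,s)$ is updated simultaneously, and $\operatorname{Proj}$ denotes Euclidean projection onto the simplex.

- **Policy gradient:** $\pi_x^{t+1}=\operatorname{Proj}\bigl(\pi_x^t+\beta\nu^{\pi^t}(s)\overline A_x^{\pi^t}\bigr)$.
- **Proximal-Q:** $\pi_x^{t+1}=\operatorname{Proj}\bigl(\pi_x^t+\beta\overline A_x^{\pi^t}\bigr)$.
- **NPG:** $\pi_x^{t+1}(a)\propto\pi_x^t(a)\exp\bigl(\beta\overline A_x^{\pi^t}(a)\bigr)$.

For NPG, let $c>0$ be the least probability that $\pi_x^t$ gives to the set of maximizers of $\overline A_x^{\pi^t}$, over all sites and all $t\le T$.

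**Theorem 4.** *With $L_\Phi$ from Theorem 1 and $H$ from Theorem 3, the following bounds hold in every potential game satisfying Assumption 1.*

| Algorithm | Learning rate $\beta$ | Bound on $\text{Nash-regret}^*(T)$ |
|---|---|---|
| Policy gradient | $1/L_\Phi$ | $16D^2SL_\Phi C_\Phi/T$ |
| Proximal-Q | $(1-\Gamma)/L_\Phi$ | $8DL_\Phi C_\Phi/((1-\Gamma)T)$ |
| NPG | $(1-\Gamma)/(2\sqrt NH)$ | $4\sqrt NHC_\Phi/(c(1-\Gamma)^2T)$ |

The first two time complexities improve on those of Cheng et al. by a factor of order $\sqrt S$. For NPG, the time complexity is
$$O\!\left(\frac{\sqrt N\,\kappa_0\log(3N\kappa_0)\,C_\Phi}{c(1-\Gamma)^2\epsilon^2}\right).$$
Their bound has the same denominator and a numerator of order at least $NS^{3/2}\kappa_0^2C_\Phi$. The proof is in Appendix D.

## 6 CONCLUSION

A spectral gap shared by all policies does not give a mixing time independent of $S$, but it does give a softmax smoothness constant independent of $S$. The optimal constant is of order $\sqrt{\kappa_0}$ for each agent. Under the direct parameterization, exactly one factor of $S$ remains.

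We do not claim that the dependence on $N$ in Theorems 2 and 3, or the rates in Theorem 4, are optimal. Those rates assume exact oracles and retain the constants $D$, $\Gamma$ and $c$.

## References

- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Alatur, Barakat and He (2024). Independent policy mirror descent for Markov potential games: scaling to large number of players. arXiv:2408.08075.
- Alimohammadi, Anari, Shiragur and Vuong (2021). Fractionally log-concave and sector-stable polynomials. *STOC*.
- Chen, Liu and Vigoda (2021). Spectral independence via stability with applications to Holant-type problems. *FOCS*.
- Cheng, Zhou, Kumar and Tian (2024). Provable policy gradient methods for average-reward Markov potential games. *AISTATS*.
- Ding, Wei, Zhang and Jovanović (2022). Independent policy gradient for large-scale Markov potential games. *ICML*.
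- Jerison (2013). General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021.
- Kumar, Murthy, Shufaro, Levy, Srikant and Mannor (2024). On the global convergence of policy gradient in average reward Markov decision processes. arXiv:2403.06806.
- Leonardos, Overman, Panageas and Piliouras (2022). Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*.
- Mehta and Schulman (2020). Edge expansion and spectral gap of nonnegative matrices. *SODA*.
- Mei, Xiao, Szepesvári and Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Ortner (2006). A short note on stationary distributions of unichain Markov decision processes. arXiv:math/0604452.
- Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Vesentini (1968). On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.*
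- Wilson (1996). Generating random spanning trees more quickly than the cover time. *STOC*.
- Yuan, Gower and Lazaric (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.
- Zhang, Mei, Dai, Schuurmans and Li (2022). On the global convergence rates of decentralized softmax gradient play in Markov potential games. *NeurIPS*.
- Zhang and Ross (2021). On-policy deep reinforcement learning for the average-reward criterion. *ICML*.

## A PROOFS OF SECTION 2

**Proof of Lemma 1.** Row $s$ of $I-zP_\pi$ is $\sum_{\mathbf a}\pi(\mathbf a|s)\bigl(e_s-zP(\cdot|s,\mathbf a)\bigr)$. Multilinearity of the determinant gives $G_\pi=\sum_\sigma\pi(\sigma)G_\sigma$. This uses only that the weights at each site sum to one, so it also holds for complex weights.

Since $(1-\delta)e^\delta<1$, there are no zeros in $|z|\le e^\delta$. The polynomial is real and $G_\pi(0)=1$, so it is positive on $[0,1]$.

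By Cramer's rule, the principal minor of $I-zP_\pi$ that omits state $s$ equals $G_\pi(z)(1-z)\bigl[(I-zP_\pi)^{-1}\bigr]_{ss}$. Letting $z\uparrow1$ shows that the corresponding minor of $I-P_\pi$ is $G_\pi(1)\nu^\pi(s)$.

This minor does not involve row $s$ and is multilinear in the other rows. The expected reward at $s$ is linear in $\pi(\cdot|s)$. Multiplying the two and summing over $s$ gives $G_\pi(1)\rho_i^\pi=\sum_\sigma\pi(\sigma)G_\sigma(1)\rho_i^\sigma$. ∎

## B PROOFS OF SECTION 3

### B.1 Auxiliary Lemma

**Lemma 5.** *If $R$ is holomorphic on an open disc of radius $h$ and omits $(-\infty,0]$, then $|R'|\le4|R|/h$ at the center.*

*Proof.* The principal root $g=\sqrt R$ has positive real part. The Schwarz lemma for the half-plane gives $|g'|\le2\operatorname{Re}g/h$ at the center. Now use $R'=2gg'$. ∎

### B.2 Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $\pi$ and $\pi'$ differ at one site, and put $R=G_{\pi'}/G_\pi$. For $p\in[0,1]$, Lemma 1 gives
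$$1-p+pR(z)=G_{(1-p)\pi+p\pi'}(z)/G_\pi(z)\ne0\qquad(|z|\le e^\delta).$$
So $R$ omits $(-\infty,0]$ on this disc, and Lemma 5 gives
$$|R'(z)/R(z)|\le4/(e^\delta-|z|).\tag{2}$$

(a) Integrate (2) along a radius, starting from $R(0)=1$. For $|z|\le e^{\delta/2}$, this yields $|R(z)|\le(1-e^{-\delta/2})^{-4}\le(3/\delta)^4$.

(b) Let $z_0=1-\delta/4$. Integrating (2) over $[z_0,1]$ gives $R(1)\le eR(z_0)$. If $\pi'$ differs from $\pi$ at $k$ sites, change them one at a time to obtain
$$\frac{G_{\pi'}(1)}{G_\pi(1)}\le e^k\,\frac{\det(I-z_0P_{\pi'})}{\det(I-z_0P_\pi)}.\tag{3}$$

Put $U=(I-z_0P_\pi)^{-1}$ and $B_s=eU_{ss}$. Then $1\le U_{ss}\le4\kappa_0$.

For a set $\mathcal T$ of states, let $d_\pi(\mathcal T)>0$ be the principal minor of $I-z_0P_\pi$ that omits $\mathcal T$. For $s\notin\mathcal T$, Cramer's rule identifies $d_\pi(\mathcal T\cup\{s\})/d_\pi(\mathcal T)$ as the expected $z_0$-discounted number of visits to $s$, starting at $s$, before the chain enters $\mathcal T$. This number lies in $[1,U_{ss}]$. The lower bound also holds for $\pi'$.

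Take $\mathcal T=\{s_1,\dots,s_k\}$. The rows of $P_\pi$ and $P_{\pi'}$ agree outside $\mathcal T$, so
$$d_{\pi'}(\emptyset)\le d_{\pi'}(\mathcal T)=d_\pi(\mathcal T)\le d_\pi(\emptyset)\prod_{s\in\mathcal T}U_{ss}.$$
Together with (3) and $U_{ss}\ge1$, this proves the product bound. Finally, $U$ has nonnegative entries, so
$$\sum_sU_{ss}^2\le\operatorname{tr}U^2=\sum_{j=1}^S(1-z_0\lambda_j)^{-2}\le16\kappa_0^2+(S-1)\kappa_0^2.\qquad∎$$

**Proof of Theorem 1.** Fix $\pi$ and $i$, and define
$$W(\pi')=G_{\pi'}(1)/G_\pi(1),\qquad F(\pi')=W(\pi')(\rho_i^{\pi'}-\rho_i^\pi).$$
By Lemma 1, both functions are affine in each site. Also $|F|\le W$, $W(\pi)=1$ and $F(\pi)=0$. Differentiating $F/W$ at $\pi$ gives
$$\partial_u\partial_v\rho_i=\partial_u\partial_vF-\partial_uF\,\partial_vW-\partial_vF\,\partial_uW.$$

Let $u$ and $v$ be tangent directions supported on sites $x$ and $y$, whose states are $s$ and $s'$. Then $\partial_uF=\sum_au_x(a)F(\pi^{x\to a})$, and likewise for $W$. By Lemma 2(b), both derivatives are at most $B_s\|u\|_1$ in absolute value.

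If $x=y$, then $\partial_u\partial_vF=0$. Otherwise, the same expansion at two sites gives $|\partial_u\partial_vF|\le B_sB_{s'}\|u\|_1\|v\|_1$. Hence
$$|\partial_u\partial_v\rho_i|\le3B_sB_{s'}\|u\|_1\|v\|_1 .$$

The potential is smooth because it is a telescoping sum of average rewards. If $x$ belongs to agent $i$, then $\partial_u\Phi=\partial_u\rho_i$ everywhere, so the last bound also holds for $\Phi$. For a general tangent direction, sum over pairs of sites and apply Cauchy–Schwarz:
$$|\partial_u^2\Phi|\le3\Bigl(\sum_{i,s}B_s\|u_{(i,s)}\|_1\Bigr)^2\le3\Bigl(\sum_iA_i\Bigr)\Bigl(\sum_sB_s^2\Bigr)\|u\|_2^2 .$$
Since $3e^2<23$, this is the bound for $\Phi$. Restricting to the sites of agent $i$ gives the bound for $\rho_i$. ∎

### B.3 Proof of Proposition 1

Let $n=S/2$ and $\delta=1/\kappa$. We use the chain $J$ on $\{1,\dots,n\}$ from Jerison (2013, Example 2.4):
$$J(k,k+1)=\frac k{k+1},\quad J(k,j)=\frac1{k(k+1)}\quad(j\le k<n),\qquad J(n,j)=\frac1n .$$
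Let $\mu_k$ be uniform on $\{1,\dots,k\}$. A telescoping sum gives $\mu_kJ=\mu_{k+1}$ for $k<n$, and $\mu_nJ=\mu_n$. The $\mu_k$ form a basis, so all nontrivial eigenvalues of $J$ are zero.

**The game.** States are pairs $(k,b)$ with $b\in\{0,1\}$, and the common reward is $1-b$. Half of each agent's actions are *safe* and half are *unsafe*. A transition has three stages.

1. If any agent plays an unsafe action, $b$ is set to $1$.
2. With probability $\delta$, the coordinate $k$ takes a $J$-step.
3. If a $J$-step was taken and it was not $k\to k+1$, then $b$ is replaced by a fair coin toss.

From $k=n$, every state can be reached in one step. So Assumption 1 holds.

**The spectrum.** Functions of $k$ alone form an invariant subspace. On it, $P_\pi$ acts as $(1-\delta)I+\delta J$, with eigenvalues $1$ and $1-\delta$.

Let $q_k$ be the probability that all agents play safely at $(k,0)$. Modulo this subspace, $P_\pi$ maps the function $(1-b)g(k)$ to
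$$(1-b)\,q_k\bigl[(1-\delta)g(k)+\delta J(k,k+1)g(k+1)\bigr],$$
where the last term is absent for $k=n$. This map is triangular with diagonal entries $q_k(1-\delta)$. Hence $\kappa_0=\kappa$.

**The curvature.** At every state $(k,0)$, let each agent play unsafely with probability $p$, uniformly within each half of its actions. The direction $u=d\pi/dp$ has $\|u\|_2^2=4Nn/A$.

In the stationary process, let $Y$ be $N$ times the number of steps since the last coin toss. Its law does not depend on $p$, it has exponential tails, and
$$\rho(p)=\tfrac12\,\mathbb E(1-p)^Y.$$
The last $n/4$ steps of $J$ were all upward with probability
$$\frac1n\sum_{j=1}^{3n/4}\frac j{j+n/4}\ge\frac14 .$$
The gaps between $J$-steps have mean $\kappa$ and are independent of the trajectory of $J$. Therefore
$$\mathbb EY\ge Nn\kappa/16\ge2.\tag{4}$$
By Jensen's inequality, $\rho''(0)=\frac12\mathbb E[Y(Y-1)]\ge\frac14(\mathbb EY)^2$. Dividing by $\|u\|_2^2$ gives at least $2^{-13}NSA\kappa^2$.

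**Mixing and differential values.** From $k=1$, at least $n/2$ steps of $J$ are needed to enter $\{k>n/2\}$, which has stationary mass $1/2$. So every policy has mixing time $\Omega(n\kappa)$.

Under an always-safe policy, the differential values of $(n/2,0)$ and $(n/2,1)$ differ by the expected time to the next toss. With probability $1/2$, the next $n/2$ steps of $J$ are all upward. The difference is therefore at least $n\kappa/4$. ∎

### B.4 Notes on Previous Work

The proof of Lemma 4 in Cheng et al. (2024) uses $\|vP_\pi\|_2\le|\lambda_2(P_\pi)|\,\|v\|_2$ for row vectors $v$ with zero sum. This holds for symmetric matrices but not in general. For the matrix $J$ above with $n\ge3$, we have $\lambda_2=0$, while $(\mu_1-\mu_n)J=\mu_2-\mu_n\ne0$.

The same example contradicts the mixing estimate in their Lemma 3, which would give exact mixing after one step. Our proofs use neither lemma.

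## C PROOFS OF SECTION 4

We use two classical facts (see Ransford, 1995).

- **Vesentini's theorem (1968).** The logarithm of the spectral radius of a holomorphic matrix function is subharmonic, or identically $-\infty$.
- **The three-lines theorem.** A function that is subharmonic near a closed strip and bounded above on it is at most the linear interpolation of its upper bounds on the two edges.

### C.1 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Write $\zeta=\xi+\mathrm i\eta$ with $|\eta|<1$, and fix a state $s$. Put $u_s(\mathbf a)=\sum_iu_{(i,s)}(a_i)$.

Under the real policy $\pi^\xi$, the agents' actions are independent, so $\operatorname{Var}u_s\le1$. With $u_s'$ an independent copy,
$$|\mathbb Ee^{\mathrm i\eta u_s}|^2=\mathbb E\cos\bigl(\eta(u_s-u_s')\bigr)\ge1-\eta^2 .$$
The expectation on the left factors over agents, so no denominator in the definition of $\pi^\zeta$ vanishes. Moreover,
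$$\pi^\zeta(\mathbf a|s)=\pi^\xi(\mathbf a|s)\,e^{\mathrm i\eta u_s(\mathbf a)}\big/\,\mathbb Ee^{\mathrm i\eta u_s}.$$
Thus every row of $P_{\pi^\zeta}$ sums to $1$ and has $\ell_1$ norm at most $(1-\eta^2)^{-1/2}$.

Let $\widehat P_\zeta$ be the map induced by $P_{\pi^\zeta}$ on $\mathbb C^S/\mathbb C\mathbf 1$. It is holomorphic in $\zeta$, and $G_{\pi^\zeta}(z)=\det(I-z\widehat P_\zeta)$. Let $g(\zeta)$ be the logarithm of its spectral radius. We have two bounds.

- On the real axis, $\pi^\zeta\in\Pi$,  so $g\le\log(1-\delta)\le-\delta$.
- On the strip $|\eta|\le\sqrt{\delta/2}$, the row bound gives $g\le-\frac12\log(1-\delta/2)\le\delta/2$.

Apply the two classical facts to each half of the strip. They give
$$g(\zeta)\le-\delta+\frac{3\delta}2\cdot\frac{|\eta|}{\sqrt{\delta/2}}<-\frac\delta2\qquad\text{for }|\eta|\le\frac{\sqrt\delta}5 .$$
Hence $I-z\widehat P_\zeta$ is invertible for $|z|\le e^{\delta/2}$. ∎

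**Proof of Lemma 4.** Let $u$ satisfy the hypothesis of Lemma 3, with $u_x=0$. Define
$$R(\zeta)=G_{(\pi^{x\to a})^\zeta}(z)\big/G_{\pi^\zeta}(z).$$
For $p\in[0,1]$, apply Lemma 3 to the policy $(1-p)\pi+p\pi^{x\to a}$. Because $u_x=0$ and $G$ is affine in site $x$, we get $1-p+pR(\zeta)\ne0$ throughout the strip.

So $R$ omits $(-\infty,0]$ on the disc $|\zeta|<1/(5\sqrt{\kappa_0})$. Lemma 5 gives $|R'(0)|\le20\sqrt{\kappa_0}\,|R(0)|$.

Under $\pi^\zeta$, the $w_z$-weight of the event $\{\sigma_x=a\}$ is $\pi_x(a)R(\zeta)$. The weights of individual policies are proportional to $w_z(\sigma)e^{\zeta X_u(\sigma)}$. Differentiating at zero therefore gives
$$\Bigl|\sum_{y\ne x}\sum_bu_y(b)\Sigma_z(xa,yb)\Bigr|\le20\sqrt{\kappa_0}\,|w_z(\sigma_x=a)|.$$

Take $u_y(b)=\pm|\mathcal I|^{-1/2}$ on the sites $y\ne x$ of agents in $\mathcal I$, and zero elsewhere. Match the signs first to the real parts of $\Sigma_z$ and then to the imaginary parts, and add the two bounds. For $z=1$, the imaginary parts vanish. ∎

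### C.2 Proof of Theorem 2

Expectations and variances here are under $w_1$. Differentiating the representation in Lemma 1 twice gives
$$\partial_u\partial_v\rho_i=\mathbb E\bigl[(\rho_i^\sigma-\rho_i^\pi)(X_u-\mathbb EX_u)(X_v-\mathbb EX_v)\bigr].$$
Since $|\rho_i^\sigma-\rho_i^\pi|\le1$,
$$|\partial_u\partial_v\rho_i|\le\sqrt{\operatorname{Var}X_u\,\operatorname{Var}X_v}.\tag{5}$$

Let $u$ be supported on the sites of agents in $\mathcal I$. Within one site, $\sum_b|\Sigma_1(xa,xb)|=2m(1-m)\le1$, where $m=w_1(\sigma_x=a)$. By Lemma 4, the submatrix of $\Sigma_1$ indexed by these agents has absolute row sums at most $21\sqrt{|\mathcal I|\kappa_0}$. It is symmetric, so
$$\operatorname{Var}X_u=u^\top\Sigma_1u\le21\sqrt{|\mathcal I|\kappa_0}\,\|u\|_2^2 .$$
With (5), this proves both bounds for $\rho_i$.

Let $u^i$ be the part of $u$ belonging to agent $i$. Since $\partial_{u^i}\Phi=\partial_{u^i}\rho_i$,
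$$|\partial_u^2\Phi|=\Bigl|\sum_i\partial_u\partial_{u^i}\rho_i\Bigr|\le\sqrt{\operatorname{Var}X_u}\,\sum_i\sqrt{\operatorname{Var}X_{u^i}}.\tag{6}$$
The right side is at most $21N^{1/4}\sqrt{\kappa_0}\,\|u\|_2\sum_i\|u^i\|_2\le21N^{3/4}\sqrt{\kappa_0}\,\|u\|_2^2$. ∎

### C.3 Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Let $\delta=1/\kappa$ and $n=\lceil7\sqrt\kappa\rceil\le8\sqrt\kappa$. Let $\varphi$ be the angle of $1/n$ of a full turn. The states are $\mathbb Z_n$, the actions are $\pm1$, and the reward at $s$ is $(1+\cos\varphi s)/2$.

With probability $1-\delta$, the action is added to the state. Otherwise, the chain restarts from $\mu$, the equal mixture of the point mass at $0$ and the uniform distribution.

Restarting multiplies all nontrivial eigenvalues by $1-\delta$. Before restarts are added, the policy that always plays $+1$ has eigenvalues of modulus one. Hence $\kappa_0=\kappa$.

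Take $\theta=\tau u$ with $u_s(\pm1)=\pm1$, so that $\|u\|_2^2=2n$. The stationary mean $m=\mathbb Ee^{\mathrm i\varphi s}$ satisfies
$$m=(1-\delta)(\cos\varphi+\mathrm i\tanh\tau\sin\varphi)\,m+\delta/2.$$
With $d_1=1-(1-\delta)\cos\varphi$ and $d_2=(1-\delta)\sin\varphi$, this gives
$$\rho(\tau)=\frac12+\frac\delta4\cdot\frac{d_1}{d_1^2+d_2^2\tanh^2\tau},\qquad|\rho''(0)|=\frac{\delta d_2^2}{2d_1^3}.$$
We have $0.78\sqrt\delta\le\varphi\le0.9\sqrt\delta$ and $\delta\le1/2$. So $d_1\le3\delta/2$ and $d_2\ge\sqrt\delta/3$, and $|\rho''(0)|\ge\kappa/61$. Dividing by $2n\le16\sqrt\kappa$ proves the claim. ∎

**Proof of Corollary 1.** Suppose first that $\mu$ has full support. The kernel $\gamma P(\cdot|s,a)+(1-\gamma)\mu$ satisfies Assumption 1 with $\kappa_0\le(1-\gamma)^{-1}$. Its average reward is $(1-\gamma)V^\pi(\mu)$, so Theorem 2 applies. The Hessian of $V^\pi(\mu)$ is linear in $\mu$, so the bound extends to every $\mu$.

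The instance in Proposition 2 has this form with $\gamma=1-\delta$, which gives the lower bound. ∎

### C.4 Proof of Theorem 3

Adding a constant to $u_x$ changes neither side, so assume each $u_x$ has mean zero under $\pi_x$. Let
$$f(z)=u^\top\Sigma_zu,\qquad V=\|u\|_\pi^2 .$$
The function $f$ is holomorphic on $|z|\le e^\delta$. For $z\in[0,1]$, it is the variance of $X_u$ under $w_z$. We bound it on two circles and interpolate to $z=1$.

**Step 1: The outer circle.** Put $M=(3\kappa_0)^4$ and let $|z|\le e^{\delta/2}$. Lemma 2(a) gives $|w_z(\sigma_x=a)|\le M\pi_x(a)$. Consequently,
$$\sum_b|\Sigma_z(xa,xb)|\le(1+M)\,|w_z(\sigma_x=a)|.$$
Using the symmetry of $\Sigma_z$ and Lemma 4,
$$|f(z)|\le\sum_{x,a}u_x(a)^2\sum_{y,b}|\Sigma_z(xa,yb)|\le M\bigl(40\sqrt{N\kappa_0}+1+M\bigr)V\le(3N\kappa_0)^9V.$$

**Step 2: The inner circle.** The identity in this step is an algebraic form of the cycle-popping decomposition of Wilson (1996).

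Let $u_s(\mathbf a)$ be as in Appendix C.1, and let $v_s$ be its variance under $\pi(\cdot|s)$. Then $\sum_sv_s=V$. With expectations over $\mathbf a\sim\pi(\cdot|s)$, define
$$C_\tau=\operatorname{diag}\bigl(\mathbb Ee^{\tau u_s(\mathbf a)}\bigr),\qquad K_\tau(s,s')=\mathbb E\bigl[e^{\tau u_s(\mathbf a)}P(s'|s,\mathbf a)\bigr].$$
Multilinearity gives
$$\det(C_\tau-zK_\tau)=(1-z)\sum_\sigma\pi(\sigma)e^{\tau X_u(\sigma)}G_\sigma(z).$$
So for $|z|<1$, the second derivative of the logarithm of this determinant at $\tau=0$ is $f(z)$.

We have $K_0=P_\pi$ and $C_\tau=I+\frac{\tau^2}2\operatorname{diag}(v_s)+O(\tau^3)$. Expanding the logarithm gives $f=f_1-f_2$, where
$$f_1(z)=\sum_sv_s\bigl[(I-zP_\pi)^{-1}\bigr]_{ss},\qquad f_2(z)=\sum_{k\ge1}\frac{z^k}k\,\frac{d^2}{d\tau^2}\operatorname{tr}K_\tau^k\Big|_{\tau=0}.$$

Each $\operatorname{tr}K_\tau^k$ is a nonnegative combination of real exponentials in $\tau$, hence convex. Thus $f_1$ and $f_2$ both have nonnegative Taylor coefficients. On $[0,1)$, we have $f_2\le f_1$ because $f$ is a variance there. For $|z|<1$, it follows that
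$$|f(z)|\le f_1(|z|)+f_2(|z|)\le2f_1(|z|)\le\frac{2V}{1-|z|}.$$

**Step 3: Interpolation.** Let $\ell=9\log(3N\kappa_0)$ and $\alpha=\delta/(2\ell)\le1/18$. Apply Hadamard's three-circles theorem with radii $e^{-\alpha}$, $1$ and $e^{\delta/2}$. The outer circle has weight $\alpha/(\alpha+\delta/2)\le1/\ell$. Hence
$$\operatorname{Var}_{w_1}X_u=f(1)\le\frac{2e}{1-e^{-\alpha}}\,V\le12\kappa_0\ell\,V\le HV.$$
Both upper bounds now follow from (5), (6) and $\sum_i\|u^i\|_\pi\le\sqrt N\|u\|_\pi$.

**The lower bound.** In the game of Appendix B.3, let $u$ be the indicator of the unsafe actions at the states $(k,0)$. Then $\|u\|_\pi^2=Nnp(1-p)$ and
$$\partial_u^2\rho=\rho'(p)\,p(1-p)(1-2p)+\rho''(p)\,p^2(1-p)^2.$$
As $p\downarrow0$, the ratio $|\partial_u^2\rho|/\|u\|_\pi^2$ tends to $\mathbb EY/(2Nn)$. By (4), this is at least $\kappa_0/32$. ∎

## D PROOFS OF SECTION 5

**Proof of Theorem 4.** Write $\Delta=\pi^{t+1}-\pi^t$ and $\mathcal G_t=\Phi(\pi^{t+1})-\Phi(\pi^t)$. Any sum of consecutive gains $\mathcal G_t$ is at most $C_\Phi$. It therefore suffices to bound each squared Nash gap by a multiple of a gain.

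Abbreviate $\nu^t=\nu^{\pi^t}$ and $\overline A_x^t=\overline A_x^{\pi^t}$, and put $m_x^t=\max_a\overline A_x^t(a)\ge0$. Applying (1) to a best response, and then Jensen's inequality, gives
$$\text{Nash-gap}(t)\le D\max_i\sum_s\nu^t(s)\,m_{(i,s)}^t,\qquad\text{Nash-gap}(t)^2\le D\sum_{i,s}\nu^t(s)\,(m_{(i,s)}^t)^2.\tag{7}$$
It also gives $\text{Nash-gap}(t)\le\max_xm_x^t$. Applying (1) to a deviation at one site gives $|\overline A_x^t(a)|\le1/(1-\Gamma)$.

**Policy gradient.** For every $\pi'\in\Pi$, the projection satisfies
$$\langle\nabla\Phi(\pi^t)-L_\Phi\Delta,\ \pi'-\pi^{t+1}\rangle\le0 .$$
Taking $\pi'=\pi^t$ and using Theorem 1 gives $\mathcal G_t\ge L_\Phi\|\Delta\|_2^2/2$. For general $\pi'$, the same two facts give
$$\langle\nabla\Phi(\pi^{t+1}),\pi'-\pi^{t+1}\rangle\le2L_\Phi\|\Delta\|_2\,\|\pi'-\pi^{t+1}\|_2 .$$

Let $\pi'$ replace one agent's part of $\pi^{t+1}$ with a greedy policy. Then $\|\pi'-\pi^{t+1}\|_2^2\le2S$. By (1) and (7),
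$$\text{Nash-gap}(t+1)^2\le8D^2SL_\Phi^2\|\Delta\|_2^2\le16D^2SL_\Phi\,\mathcal G_t.$$

**Proximal-Q.** For every distribution $q$ on the actions at $x$,
$$\langle\beta\overline A_x^t-\Delta_x,\ q-\pi_x^{t+1}\rangle\le0 .$$
Take $q=\pi_x^t$, and use (1), Theorem 1 and $L_\Phi\le\nu^t(s)/\beta$. This gives
$$\mathcal G_t\ge\frac1{2\beta}\sum_{i,s}\nu^t(s)\|\Delta_{(i,s)}\|_2^2 .$$
Taking $q$ greedy instead gives
$$m_x^t\le\langle\overline A_x^t,\Delta_x\rangle+\frac{\sqrt2}\beta\|\Delta_x\|_2\le\Bigl(\frac{\sqrt{A_i}}{1-\Gamma}+\frac{\sqrt2}\beta\Bigr)\|\Delta_x\|_2\le\frac2\beta\|\Delta_x\|_2,$$
where the last step uses $\sqrt{A_i}\le L_\Phi/2$. By (7), $\text{Nash-gap}(t)^2\le8D\mathcal G_t/\beta$.

**NPG.** The update moves the softmax parameters by $u=\beta\overline A^t$. Each $u_x$ has mean zero under $\pi_x^t$, and $\|u\|_\infty\le1/2$. Let
$$E_t=\sum_{i,s}\nu^t(s)\sum_a\pi_{(i,s)}^t(a)\,\overline A_{(i,s)}^t(a)^2 .$$
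By (1), the initial derivative of $\Phi$ along the step is $\beta E_t$. Also $\|u\|_{\pi^t}^2\le\beta^2E_t/(1-\Gamma)$.

Along the step, each normalizer is at least $1$ by Jensen's inequality, so no action probability more than doubles. Hence $\|u\|_\pi^2\le2\|u\|_{\pi^t}^2$ at every intermediate policy $\pi$. Taylor's theorem and Theorem 3 give
$$\mathcal G_t\ge\beta E_t-\frac{\sqrt NH\beta^2E_t}{1-\Gamma}=\frac{\beta E_t}2 .$$
Finally, $E_t\ge c(1-\Gamma)\max_x(m_x^t)^2\ge c(1-\Gamma)\,\text{Nash-gap}(t)^2$.

Summing over $t$ proves all three bounds. ∎
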